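\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Secure State Reconstruction Under Private Probing:\\ Analytic Systems Need an Honest Majority Only Along Their Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstructing a state despite $s$ corrupted sensors classically requires $2s$-sparse observability, and hence an honest majority of sensors. We determine what remains of this requirement when the controller adds an arbitrarily small random probe to its input between samples. The attacker knows the model, reads the entire state at every sampling instant without delay, and learns each probe one period later. For sampled analytic systems that are complete and strongly accessible, we prove that reconstruction with probability one is possible if and only if the system is $s$-sparse observable and any two distinct states related by a symmetry of the dynamics are distinguished by more than $2s$ sensors. For linear systems this is the classical condition. For systems without symmetry, such as the Duffing oscillator, $s+1$ individually observable sensors suffice. We also recover the state up to symmetry without searching over sensor subsets, and prove stability under sensor noise on compact subsets of $\R^n$ when the probes are bounded and have bounded densities. We compute the symmetries of a class of flat systems and of a quadrotor.
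\end{abstract}

\section{Introduction}

A controller that receives its measurements over a network cannot trust all of them. Secure state reconstruction uses a model of the plant to recover the state when an adversary dictates the reports of up to $s$ of the $p$ sensors.

For linear systems this is possible exactly when the system stays observable after any $2s$ sensors are removed \cite{Fawzi,ShoukryTabuada}. Shoukry, Nuzzo, Bezzo, Sangiovanni-Vincentelli, Seshia and Tabuada \cite{Source} extended this characterization to nonlinear systems, and gave a Satisfiability Modulo Theory (SMT) algorithm for differentially flat ones. Later nonlinear estimators rest on the same twofold redundancy \cite{Chong,Kim}. There are two costs. One needs $p\ge 2s+1$, and one must search over sensor subsets, a problem that is NP-hard in general \cite{Mao}. With less redundancy, one has to work with a set of plausible states \cite{Tan}.

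Our starting point is the necessity proof in \cite[Theorem III.6]{Source}. The attack used there is the difference between the outputs of a false trajectory and those of the true one. For a linear system this difference is a free response, which can be computed in advance. For a nonlinear system it depends on the input. This is no obstacle in a discrete-time flat model, where the samples reveal the input. Physical inputs, however, can vary between samples: the quadrotor of \cite{Source} has a 1~kHz inner loop and a 50~Hz estimator. We ask how much redundancy is needed if the attacker knows everything except the exact input during the current sampling period.

We answer this question for analytic systems that are complete and strongly accessible. Two states are \emph{symmetric} if some transformation that maps trajectories to trajectories with the same input takes one to the other. This property is a rank condition on Lie brackets.
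\begin{enumerate}
\item Reconstruction with probability one is possible if and only if every two distinct states are distinguished by more than $s$ sensors, and every two distinct \emph{symmetric} states by more than $2s$ sensors (Theorem~\ref{th:main}).
\item Under $s$-sparse observability alone, the state is found up to symmetry by $p$ single-sensor checks and one system of equations that contains no outliers (Theorem~\ref{th:alg}).
\item On compact subsets of $\R^n$, with bounded probes of bounded density, sensor noise of size $\eps$ causes an error and a failure probability of order $\eps^\theta$ for some $\theta>0$ (Theorem~\ref{th:noise}).
\end{enumerate}
In this attack model, symmetry therefore accounts for both the honest majority and the subset search. Controllable linear systems are an extreme case, since all their states are symmetric.

Secret randomness is an established defense. Watermarking \cite{MoSinopoli,SatchKumar} and physical challenges \cite{PyCRA} use it to detect attacks. The closest earlier result is the moving target defense of Weerakkody and Sinopoli \cite{Moving}, which reduces $2s$ to $s$ by secretly switching the matrices of a linear plant. Their attacker reads neither the inputs nor the true outputs. They point out that one who reads the outputs can escape by rescaling them, which is a symmetry in our sense. We leave the plant unchanged, let the attacker read the whole state, and obtain a condition that is also necessary. Stealthy attacks on nonlinear systems have been built from knowledge of both state and input \cite{Khazraei}, and from invariances of particular models \cite{Ueda}; see also \cite{Alisic} for systems on Lie groups. To our knowledge, the converse proved here is new: under private probing, symmetry is the only way to forge the outputs of an observable set of sensors. Symmetries of control systems \cite{Grizzle}, Lie brackets for copies of a system sharing one input \cite{Agrachev}, and multirate inputs \cite{Monaco} are classical tools.

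Section~\ref{sec:problem} describes the model, and Section~\ref{sec:obs} proves the characterization. Section~\ref{sec:alg} treats computation and noise. Section~\ref{sec:cases} contains the case studies, and Section~\ref{sec:concl} concludes.

\section{The Secure State Reconstruction Problem}\label{sec:problem}

\subsection{Notation}
Analytic means real analytic. The state space $X$ is a connected analytic manifold of dimension $n$, with universal cover $\tilde X$. We write $\tilde x(t)$ for the continuous lift of a trajectory. If $X=\R^n$, then $\tilde x=x$; for an angle, $\tilde x$ also counts the turns. The flow of a vector field $\xi$ is $e^{t\xi}$. A null set is a set of Lebesgue measure zero in charts.

\subsection{Dynamics and Attack Model}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u)=f_u(x),\qquad x\in X,\quad u\in U,
\end{equation}
where $U\subseteq\R^m$ is nonempty, open and connected. The sensors are functions $h_1,\dots,h_p:X\to\R$. Let $\Lie$ be the ideal generated by the differences $f_u-f_{u'}$ in the Lie algebra generated by the fields $f_u$. For a control-affine system, this is the ideal generated by the input fields.

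\begin{assumption}\label{as:plant}
The maps $f,h_1,\dots,h_p$ are analytic. Each $f_u$ is complete. The system is strongly accessible: the values of $\Lie$ span $T_xX$ at every $x$.
\end{assumption}

The sensors are sampled with period $T$. During each period the input is piecewise constant, with $N=2n+2$ pieces. Its values and the durations of its first $N-1$ pieces form a vector
\[
v\in V=U^N\times\{t\in\R^{N-1}: t_j>0,\ \textstyle\sum_j t_j<T\}.
\]
Let $F(\cdot,v)$ be the resulting diffeomorphism over one period. The sampled system under attack is
\begin{equation}\label{eq:sampled}
x^{(k)}=F(x^{(k-1)},v^{(k)}),\qquad y^{(k)}=h(x^{(k)})+a^{(k)},\qquad k\ge1.
\end{equation}
The initial state is arbitrary. The vectors $a^{(k)}$ are supported in a fixed unknown set $B$ of at most $s$ sensors. The other sensors are \emph{honest}. The estimator knows the inputs and the reports $y^{(k)}$.

The attacker's information in round $k$, apart from the new state, is a random element $\omega^{(k)}$ of a standard Borel space. It determines $\omega^{(k-1)}$, the initial state, and all earlier inputs and reports. It may also contain random seeds and side information about $v^{(k)}$.

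\begin{assumption}[Private probing]\label{as:probe}
Conditionally on $\omega^{(k)}$, the vector $v^{(k)}$ has a density on $V$. The reports have the form $y^{(k)}=\psi_k(\omega^{(k)},\tilde x^{(k)})$ for a Borel map $\psi_k$.
\end{assumption}

The attacked sensors may thus collude, and may use the exact current state. The attacker may even eavesdrop on $v^{(k)}$ through Gaussian noise of any positive variance. The density may be concentrated arbitrarily close to a nominal input, chosen by any feedback from past reports. The assumption does exclude an attacker who reads the current actuator commands exactly, or who infers them by watching a flat output continuously.

We fix versions of the conditional laws that have densities for every history. The events below are projections of Borel sets, and so are measurable for the completed probability.

\subsection{Problem Formulation}
For a candidate initial state $x'$, let $x'^{(k)}$ be its trajectory under the applied inputs. Given a window of $L$ samples, we say that $x'$ \emph{explains} sensor $i$ if $y_i^{(k)}=h_i(x'^{(k)})$ for $1\le k\le L$.

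\begin{problem}[Secure State Reconstruction]\label{prob}
Find a state $x'\in X$ that explains at least $p-s$ sensors.
\end{problem}

This is the satisfiability problem of \cite{Source}. The true initial state always solves it, and the question is whether any other state does. If none does, the solution also identifies every sensor that lied.

Let $D_\tau(x,x')$ be the set of sensors $i$ such that $h_i(x^{(k)})\ne h_i(x'^{(k)})$ for some input sequence and some $1\le k\le\tau$. As in \cite{Source}, the system is \emph{$s$-sparse $\tau$-observable} if $|D_\tau(x,x')|>s$ whenever $x\ne x'$. Increasing $\tau$ preserves this property, so we take
\[
\tau\ge n,\qquad L=(n+1)\tau.
\]
The window then consists of $n+1$ \emph{blocks} of $\tau$ rounds. Assumptions~\ref{as:plant} and~\ref{as:probe} are in force from now on.

\section{Symmetry and Sparse Observability}\label{sec:obs}

\subsection{Symmetric States}
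Let $\Gamma_t$ be the set of compositions of flows $e^{t_jf_{u_j}}$ whose times, of either sign, sum to $t$. Then $\Gamma_t\Gamma_{t'}=\Gamma_{t+t'}$, and $\Gamma_0$ is a group. By strong accessibility its orbits are open, so it acts transitively on $X$. We let these maps act on pairs componentwise, and put $O_k(x,x')=\Gamma_{kT}\cdot(x,x')$.

We use two classical facts about a family of complete analytic vector fields. Each orbit is a connected immersed analytic submanifold, whose tangent spaces are the values of the generated Lie algebra \cite{Nagano,Sussmann}. On an orbit of dimension $d$, from any starting point, some $d$ successive flows give an endpoint map that is a local diffeomorphism in the durations, at arbitrarily small positive durations \cite{Krener}. The next lemma is a standard consequence; compare \cite{SussJurd}.

\begin{lemma}\label{lem:orbit}
The set $O_k(x,x')$ is a connected immersed analytic submanifold. Its tangent space at a point $(z,z')$ is $\{(\xi(z),\xi(z')):\xi\in\Lie\}$. For $k\ge1$ and any first $k-1$ inputs, the map $v^{(k)}\mapsto(x^{(k)},x'^{(k)})$ from $V$ to $O_k(x,x')$ is a submersion outside a null set.
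\end{lemma}

\begin{proof}
Add a clock, and consider the fields $(1,f_u,f_u)$ on $\R\times X\times X$. Their Lie algebra is spanned by any one of them together with the fields $(0,\xi,\xi)$, $\xi\in\Lie$. Let $\mathcal O$ be their orbit through $(0,x,x')$. For any $u$, applying $e^{(kT-t)f_u}$ to the slice at time $t$ identifies $\mathcal O$ with $\R\times O_k$. This proves the first two claims.

For the last claim we may take $k=1$, because $O_k(x,x')=O_1(x^{(k-1)},x'^{(k-1)})$. Choose $d=\dim\mathcal O\le 2n+1$ short pieces that give a local diffeomorphism into $\mathcal O$. Fill the rest of the period with a constant input, divided into $N-d$ pieces. By the identification above, the map into $O_1$ has full rank at this $v$. It is analytic and $V$ is connected, so it has full rank outside a null set.
\end{proof}

\begin{definition}[Symmetric states]
Let $\Lie_x=\{\xi\in\Lie:\xi(x)=0\}$. The states $x$ and $x'$ are \emph{symmetric}, written $x\sim x'$, if $\Lie_x\subseteq\Lie_{x'}$.
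\end{definition}

Both subspaces have codimension $n$, so inclusion implies equality and $\sim$ is an equivalence relation. Equivalently, $x\sim x'$ when the vectors $(\xi(x),\xi(x'))$, $\xi\in\Lie$, span a space of dimension exactly $n$. The next proposition justifies the name.

\begin{proposition}\label{prop:sym}
Fix a lift $\tilde x$ of $x$. Then $x\sim x'$ if and only if there is an analytic map $\Phi:\R\times\tilde X\to X$ with $\Phi(0,\tilde x)=x'$ and
\begin{equation}\label{eq:sym}
\partial_t\Phi+\partial_x\Phi\, f_u=f_u\circ\Phi\qquad\text{for all }u\in U.
\end{equation}
In that case $x'(t)=\Phi(t,\tilde x(t))$ under every input.
\end{proposition}

\begin{proof}
Suppose $x\sim x'$. Then $\mathcal O$ has dimension $n+1$. Its projection $\pi$ to the first two factors $\R\times X$ is a local diffeomorphism that commutes with the flows. The flows act transitively on $\R\times X$, so $\pi$ is onto.

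Given $b\in\R\times X$, the second classical fact provides compositions of flows $\sigma_\lambda$, with $\lambda$ near $0$ in $\R^{n+1}$, such that $\sigma_0$ is the identity and $\lambda\mapsto\sigma_\lambda(b)$ is a chart. The map $(\lambda,o)\mapsto\sigma_\lambda(o)$, $o\in\pi^{-1}(b)$, trivializes $\pi$ over this chart. Hence $\pi$ is a covering. Lift the map $\R\times\tilde X\to\R\times X$ to $\mathcal O$ through $(0,x,x')$, and let $\Phi$ be the last component. Since $(1,f_u,f_u)$ is tangent to $\mathcal O$, equation \eqref{eq:sym} holds.

Conversely, \eqref{eq:sym} says that $(t,\tilde x)\mapsto(t,\Phi)$ relates each field $(1,f_u)$ to itself. It therefore relates each $\xi\in\Lie$ to itself. So $\xi(x)=0$ implies $\xi(x')=0$.
\end{proof}

\subsection{What an Attacked Sensor Can Forge}
Define the directions invisible to sensor $i$, and the fields pointing in those directions, by
\[
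\Delta_i(x)=\bigcap_{k\in\mathbb Z}\ \bigcap_{\varphi\in\Gamma_{kT}}\ker d(h_i\circ\varphi)(x),
\qquad
\Lie^i_x=\{\xi\in\Lie:\xi(x)\in\Delta_i(x)\}.
\]
The distribution $\Delta_i$ is invariant under every $\Gamma_{kT}$. Each of the relations
\begin{equation}\label{eq:rel}
x\sim x',\qquad \Lie_x\subseteq\Lie^i_{x'},\qquad \Lie^i_x=\Lie^i_{x'}
\end{equation}
can be expressed through $\Delta_i$ and the tangent space of $O_0(x,x')$ at $(x,x')$. Hence each holds for $(x,x')$ if and only if it holds for $(x^{(k)},x'^{(k)})$.

\begin{lemma}\label{lem:delta}
In the definition of $\Delta_i$, it suffices to take $1\le k\le n$. If the system is $s$-sparse $\tau$-observable and $|S|\ge p-s$, then $\bigcap_{i\in S}\Lie^i_x=\Lie_x$ for every $x$.
\end{lemma}

\begin{proof}
Let $\Delta^I$ be the intersection with $k$ restricted to an integer interval $I$. A map in $\Gamma_{jT}$ carries $\Delta^{I+j}$ onto $\Delta^I$, and $\Gamma_0$ is transitive. So $\dim\Delta^I$ is a constant $d_{|I|}$ depending only on the length of $I$. Since $n=d_0\ge d_1\ge\cdots\ge0$, we have $d_\ell=d_{\ell+1}$ for some $\ell\le n$. If $\ell=0$, every $\Delta^I$ is the whole tangent bundle. Otherwise $\Delta^I=\Delta^{I\cup(I+1)}=\Delta^{I+1}$ for every $I$ of length $\ell$, so each of these equals $\Delta_i$.

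For the second claim, the distribution $\bigcap_{i\in S}\Delta_i$ has a constant dimension $d$, again by transitivity. Near a point, choose $n-d$ of the functions $h_i\circ\varphi$, $i\in S$, with independent differentials. Their level sets are integral manifolds of this distribution. All the other functions $h_i\circ\varphi$, $i\in S$, are locally constant on these sets. If $d>0$, we obtain distinct states that no sensor in $S$ distinguishes, a contradiction. So $d=0$.
\end{proof}

The key question is whether the output of a false trajectory is a function of the true state. Let $J_i^{(k)}$ be the Jacobian of
\[
v^{(k)}\longmapsto\big(x^{(k)},\,h_i(x'^{(k)})\big)\in X\times\R .
\]
It depends on $(x,x')$ and on the first $k$ inputs.

\begin{lemma}\label{lem:one}
Fix states $x,x'$ and a sensor $i$. In the probabilistic statements, $x$ is the true state.
\begin{enumerate}
\item[(a)] If $\Lie_x\subseteq\Lie^i_{x'}$, then $J_i^{(k)}$ has rank at most $n$ for all $k$ and all inputs.
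\item[(b)] Otherwise, there is $1\le k\le n$ such that, for any first $k-1$ inputs, $J_i^{(k)}$ has rank $n+1$ for almost every $v^{(k)}$. For this $k$, the event $y_i^{(k)}=h_i(x'^{(k)})$ has probability zero under every attack.
\item[(c)] If $i\in D_\tau(x,x')$, then the event that $h_i(x^{(k)})=h_i(x'^{(k)})$ for all $1\le k\le\tau$ has probability zero.
\item[(d)] If $i\notin D_\tau(x,x')$, then $\Lie^i_x=\Lie^i_{x'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $G:O_k\to X\times\R$ by $G(z,z')=(z,h_i(z'))$. Its first component is a submersion. So $G$ has rank $n+1$ at a point exactly when some tangent vector $(0,w)$ there has $dh_i\,w\ne0$.

In case (a), invariance of \eqref{eq:rel} shows that every tangent vector $(0,w)$ has $w\in\Delta_i\subseteq\ker dh_i$. Thus $G$ has rank $n$ everywhere.

In case (b), take $\xi\in\Lie_x$ with $w=\xi(x')\notin\Delta_i(x')$. Lemma~\ref{lem:delta} gives $1\le k\le n$ and $\varphi\in\Gamma_{kT}$ with $d(h_i\circ\varphi)w\ne0$. The vector $(0,d\varphi\,w)$ is tangent to $O_k$, so $G$ has rank $n+1$ somewhere. Since $O_k$ is connected and analytic, $G$ has this rank outside a null set. Lemma~\ref{lem:orbit} now gives the claim about $J_i^{(k)}$.

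Preimages of null sets under submersions are null. Hence $(x^{(k)},h_i(x'^{(k)}))$ has a density on $X\times\R$, conditionally on $\omega^{(k)}$. On the other hand, given $\omega^{(k)}$, the pair $(x^{(k)},y_i^{(k)})$ lies in the projection to $X\times\R$ of the graph of a Borel function on $\tilde X$. That set is null, which proves (b).

In case (c), the analytic function $h_i(z)-h_i(z')$ is nonzero on some $O_k$ with $1\le k\le\tau$. Its zero set is null, and Lemma~\ref{lem:orbit} applies.

In case (d), this function vanishes on an open subset of each such $O_k$, hence on all of it. So $h_i(\varphi z)=h_i(\varphi z')$ on $O_0$ for all $\varphi\in\Gamma_{kT}$, $1\le k\le n$. Differentiate along $(\xi,\xi)$ and apply Lemma~\ref{lem:delta}.
\end{proof}

Lemma~\ref{lem:one} defeats each fixed false state. An attacker need not commit to one, however, and there are uncountably many. We exclude them all at once by an adaptive form of the dimension argument used for identification in \cite{Sontag}. A \emph{test} for a block is a closed analytic subset of $X$, determined measurably by the history at the end of the block. A candidate \emph{passes} if it lies in this subset.

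\begin{lemma}\label{lem:all}
Let $Z\subseteq X$ be a Borel set. Suppose that each $x'\in Z$ passes the test of each block with conditional probability zero, whatever the history before that block. Then, with probability one, no point of $Z$ passes all $n+1$ tests.
\end{lemma}

\begin{proof}
We prove the following by induction on $r$. Fix a history after which $r$ blocks remain. If a Borel set $W\subseteq Z$ is covered by countably many connected analytic submanifolds of dimension less than $r$, then almost surely no point of $W$ passes the remaining tests.

For $r=0$ the set $W$ is empty. For $r>0$, discard the submanifolds that miss $W$, and choose a point of $W$ in each of the others. Almost surely, all these countably many points fail the next test. The test then meets each submanifold in a proper analytic subset. Such a subset is a countable union of connected analytic submanifolds of dimension less than $r-1$. Condition on the completed block, and apply the induction hypothesis to the survivors. Taking $r=n+1$ and $W=Z$ proves the lemma.
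\end{proof}

\begin{proposition}\label{prop:auth}
Let $x$ be the true initial state. With probability one, for every sensor $i$ and every $x'$ that explains it,
\[
\Lie_x\subseteq\Lie^i_{x'},\qquad\text{and}\qquad \Lie^i_{x'}=\Lie^i_x\ \text{ if $i$ is honest}.
\]
This holds however many sensors are attacked.
\end{proposition}

\begin{proof}
Use the test ``$x'$ explains sensor $i$ during this block.'' Let $Z$ be the open set of $x'$ that violate the first relation. By invariance of \eqref{eq:rel}, the violation persists at the start of every block. Lemmas~\ref{lem:one}(b) and~\ref{lem:all} therefore apply.

For an honest sensor, let $Z$ be the open set of $x'$ that violate the second relation. By invariance and Lemma~\ref{lem:one}(d), sensor $i$ distinguishes the current pair at the start of every block. Apply Lemmas~\ref{lem:one}(c) and~\ref{lem:all}.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

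\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:plant} and~\ref{as:probe}, with $\tau\ge n$, consider the conditions
\begin{align}
|D_\tau(x,x')|&>s &&\text{for all } x\ne x',\tag{C1}\\
|D_\tau(x,x')|&>2s &&\text{for all } x\ne x'\text{ with }x\sim x'.\tag{C2}
\end{align}
\begin{enumerate}
\item[(i)] Suppose both hold. For every initial state and every attack on at most $s$ sensors, with probability one, the true initial state is the only solution of Problem~\ref{prob} on $(n+1)\tau$ samples.
\item[(ii)] Suppose one fails. Then there are two distinct initial states, each with an attack on at most $s$ sensors, that produce identical reports on the first $\tau$ samples under every input. For any probing policy, every estimator using these samples errs with probability at least $1/2$ in one of the two cases. The attacks use no knowledge of the inputs.
\end{enumerate}
Thus almost sure reconstruction from some finite window is possible if and only if \textup{(C1)} and \textup{(C2)} hold for some $\tau$.
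\end{theorem}

\begin{proof}
(i) Let $x$ be the true state. Fix a set $S$ of $p-s$ sensors; there are finitely many choices. By Proposition~\ref{prop:auth} and Lemma~\ref{lem:delta}, almost surely every $x'$ that explains $S$ satisfies
\[
\Lie_x\subseteq\bigcap_{i\in S}\Lie^i_{x'}=\Lie_{x'}.
\]
So $x'\sim x$.

Now let $Z=\{x'\ne x:x'\sim x\}$. For $x'\in Z$, the current states at the start of any block are distinct and symmetric. At most $2s$ sensors lie outside $S\setminus B$, so by (C2) some honest sensor in $S$ distinguishes them. Lemmas~\ref{lem:one}(c) and~\ref{lem:all} show that almost surely no point of $Z$ explains $S$.

(ii) If (C1) fails at $(x,x')$, attack $D_\tau(x,x')$ in both cases and report zeros.

If (C2) fails, split $D_\tau(x,x')$ into disjoint sets $B,B'$ of size at most $s$. When the true state is $x$, the sensors in $B$ report
\[
h_i(\Phi(kT,\tilde x^{(k)}))=h_i(x'^{(k)}),
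\]
with $\Phi$ from Proposition~\ref{prop:sym}. When the true state is $x'$, the sensors in $B'$ use the symmetry from $x'$ to $x$ and report $h_i(x^{(k)})$. In both cases, $B$ reports the outputs of $x'$ and $B'$ reports those of $x$. The remaining sensors do not distinguish the two states. A causal controller consequently generates the same law of inputs and reports in both cases.
\end{proof}

\begin{corollary}\label{cor}
Under the same assumptions:
\begin{enumerate}
\item[(a)] If no two distinct states are symmetric, $s$-sparse observability is necessary and sufficient. In particular, $s+1$ sensors suffice when each is $\tau$-observable on its own.
\item[(b)] If two distinct states are symmetric, every choice of sensors requires $p\ge2s+1$.
\item[(c)] For controllable linear dynamics on $\R^n$, the condition is $2s$-sparse observability.
\end{enumerate}
\end{corollary}

\begin{proof}
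Parts (a) and (b) are immediate. In (c), $\Lie$ consists of constant fields, so $\Lie_x=0$ and all states are symmetric.
\end{proof}

Probing \emph{between} samples matters. In a discrete-time model where $F(x,\cdot)$ is injective, our attacker recovers the input from two consecutive states and can simulate any false trajectory. The bound of \cite{Source} then applies unchanged.

\section{Secure State Reconstruction Without Subset Search}\label{sec:alg}

\subsection{Recovering the State up to Symmetry}
By Theorem~\ref{th:main}, any complete solver for Problem~\ref{prob} remains correct under (C1) and (C2). Proposition~\ref{prop:auth} gives more. An attacked sensor that passes its own consistency check may be lying, but it still certifies a true statement about $\Lie_x$. We can intersect these statements without deciding which sensors to believe.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
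\item For each sensor $i$, look for a state $\hat x_i$ that explains it. Let $P$ be the set of sensors for which one exists.
\item Draw $n+1$ independent test sequences from a density on $V^n$. These are only simulated, not applied to the plant.
\item Return a state $\hat x$ such that $J_i^{(k)}$, evaluated at $(\hat x,\hat x_i)$, has rank at most $n$ for all $i\in P$, all $1\le k\le n$, and all test sequences.
\end{enumerate}
On $\R^n$, each rank constraint is the single equation $\det(JJ^\top)=0$.

\begin{theorem}\label{th:alg}
Suppose \textup{(C1)} holds, and let $x$ be the true initial state. With probability one, the solutions in step 3 are exactly the states symmetric to $x$. If the system has no distinct symmetric states, Algorithm 1 therefore returns $x$ after solving $p+1$ systems of equations.
\end{theorem}

\begin{proof}
Condition on the outcome of step 1. By Lemma~\ref{lem:one}(a), a state satisfying
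\begin{equation}\label{eq:cert}
\Lie_{\hat x}\subseteq\bigcap_{i\in P}\Lie^i_{\hat x_i}
\end{equation}
meets all constraints of step 3. By Lemma~\ref{lem:one}(b), each other state fails each random test almost surely. Apply Lemma~\ref{lem:all} with the test sequences as blocks. Almost surely, the solution set is exactly the one defined by \eqref{eq:cert}.

By Proposition~\ref{prop:auth}, every subspace $\Lie^i_{\hat x_i}$ contains $\Lie_x$. All honest sensors belong to $P$, and their subspaces equal $\Lie^i_x$. By Lemma~\ref{lem:delta}, these already intersect in $\Lie_x$. The right side of \eqref{eq:cert} is thus $\Lie_x$.
\end{proof}

Any remaining Boolean search, such as the SMT procedure of \cite{Source}, can be confined to one symmetry class. The theorem removes the outliers from the equations. It does not bound the cost of solving nonlinear equations.

\subsection{Bounded Sensor Noise}
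We next show that reconstruction does not depend on exact measurements. Let the attacker also perturb each honest report by at most $\eps$, subject to Assumption~\ref{as:probe}. This includes independent bounded noise. A candidate \emph{fits a sensor within $\eta$} if its predicted outputs differ from the reports by at most $\eta$.

\begin{theorem}\label{th:noise}
Let $X=\R^n$, and suppose \textup{(C1)} and \textup{(C2)} hold. Fix compact sets $K\subset\R^n$ and $V_0\subset V$, and a number $c$. Suppose the conditional densities of the probes are supported in $V_0$ and bounded by $c$. There are $C,\theta>0$, depending only on the system, $\tau$, $K$, $V_0$ and $c$, with the following property.

For every true initial state $x\in K$, every $\eps\in(0,1)$ and every attack, with probability at least $1-C\eps^\theta$, every $x'\in K$ that fits $p-s$ sensors within $\eps$ on $(n+1)\tau$ samples satisfies $\|x'-x\|\le C\eps^\theta$.
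\end{theorem}

The proof uses globally subanalytic sets, which we call \emph{definable} \cite{DriesMiller}. Analytic maps restricted to compact cubes are definable, and the boundary of a definable subset of $\R^d$ has dimension less than $d$. We need three further facts.
\begin{enumerate}
\item[(F1)] If $q,g$ are continuous definable functions on a compact definable set, and $q=0$ implies $g=0$, then $|q|\ge c_0|g|^a$ for some $c_0,a>0$. This is the \L ojasiewicz inequality \cite{DriesMiller}.
\item[(F2)] The members of a definable family have a uniformly bounded number of connected components \cite{DriesMiller}.
\item[(F3)] In a definable family of subsets of a cube, each member of dimension $d$ is a union of boundedly many images of $(0,1)^d$. The maps are uniformly Lipschitz and depend definably on the member \cite[Section 5]{PilaWilkie}.
\end{enumerate}

\begin{proof}
Enlarge $K$ to a cube and $V_0$ to a finite union of closed cubes in $V$. All trajectories of interest stay in a fixed larger cube, on which the maps $F(\cdot,v)$ are uniformly bi-Lipschitz. Fix $B$ and a set $S$ of $p-s$ sensors; there are finitely many choices. The constant $C$ may change from line to line.

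\emph{Step 1: one candidate.} We show that there is $b\in(0,1/2]$ with the following property. If $\|x'-x\|\ge\gamma$, with $0<\gamma\le1$, and $\eps\le\eta\le1$, then for every block and every preceding history,
\begin{equation}\label{eq:small}
\Pr\big(x'\text{ fits $S$ within $\eta$ during the block}\big)\le C\eta^b/\gamma .
\end{equation}

Let $z=(z_1,z_2)$ be the pair of states at the start of the block, so that $\|z_1-z_2\|\ge\gamma/C$. Let $\mathbf v\in V^\tau$ be the inputs of the block. Define $Q(z,\mathbf v)$ as the sum of the squares of the following terms, over all rounds of the block:
\begin{itemize}
\item the differences $h_i(x'^{(k)})-h_i(x^{(k)})$, for $i\in S\setminus B$;
\item the minors of order $n+1$ of $J_i^{(k)}$, for $i\in S$.
\end{itemize}
If $z_1\ne z_2$, the analytic function $Q(z,\cdot)$ is nonzero. For symmetric states this follows from (C2). For other states it follows from Lemmas~\ref{lem:delta} and~\ref{lem:one}(b).

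Work in one of the cubes that make up $V_0^\tau$. For $r\in[0,1]$, let $q(z,\mathbf v,r)$ be the maximum of $Q(z,\cdot)$ over the points of the cube within sup-distance $r$ of $\mathbf v$. This function is continuous and definable, and vanishes only if $r\|z_1-z_2\|=0$. By (F1),
\[
q\ge c_0\,(r\|z_1-z_2\|)^a .
\]
Put $r=C\kappa^{1/a}/\gamma$, with $C$ large. If $r\le1$, every point of $\{Q\le\kappa\}$ is within $r$ of a point where $Q>\kappa$, and hence within $r$ of the boundary of this set relative to the cube. The boundary has positive codimension, so by (F3) its $r$-neighborhood has volume at most $Cr$. The density of $\mathbf v$ is at most $c^\tau$. Therefore
\[
\Pr(Q\le\kappa)\le C\kappa^{1/a}/\gamma,
\]
a bound that is trivial when $r>1$.

Take $\kappa$ to be $9\eta$ times the number of terms in $Q$. If $Q>\kappa$, some term exceeds $3\sqrt\eta$ in absolute value. If it is a difference, then $x'$ does not fit, since fitting forces that difference to be at most $\eta+\eps\le2\eta$.

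If it is a minor of $J_i^{(k)}$, condition on $\omega^{(k)}$. Map $v^{(k)}$ to $(x^{(k)},h_i(x'^{(k)}))$ together with those coordinates of $v^{(k)}$ that the minor does not use. The Jacobian determinant of this map is the minor, up to sign. Where the minor exceeds $\sqrt\eta$, the fibers are discrete, and so have bounded size by (F2). The inputs for which $x'$ fits are mapped into a bounded region in which
\[
|h_i(x'^{(k)})-\psi_{k,i}(\omega^{(k)},x^{(k)})|\le\eta .
\]
This region has volume at most $C\eta$. By change of variables, these inputs have probability at most $C\sqrt\eta$. Summing over the terms proves \eqref{eq:small}.

\emph{Step 2: all candidates.} Put $\theta_j=(b/2n)^j$ and $\gamma=\eps^{\theta_{n+1}/2}$. We may assume that $\eps$ is small. Let $E_j$ be the set of $x'\in K$ with $\|x'-x\|\ge\gamma$ that fit $S$ within $\eps$ during the first $j$ blocks.

We claim that, outside an event of probability $C\eps^{\theta_j}/\gamma$, the set $E_j$ lies within distance $\rho_j\le C\eps^{\theta_j}$ of a set $M_j\subseteq K$ of dimension at most $n-j$. Here $M_j$ is determined by the history, and belongs to a definable family that is independent of $\eps$ and of the attack. Start with $M_0=K$ and $\rho_0=\eps$.

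Suppose the claim holds for some $j\le n$. Since $\rho_j\le\gamma/2$, we may remove from $M_j$ the points at distance less than $\gamma/2$ from $x$. Predicted outputs are Lipschitz in the candidate. Hence each point of $E_{j+1}$ is within $\rho_j$ of a point of $M_j$ that fits block $j+1$ within $\eta=\eps+C\rho_j$.

Parametrize $M_j$ by maps $\chi$ on $(0,1)^d$ as in (F3). Choose a $\delta$-net of this cube with at most $C\delta^{-n}$ points, where $\delta=\eta^{b/2n}$. By \eqref{eq:small}, the image of some net point fits the block within $\eta$ with probability at most
\[
C\delta^{-n}\eta^b/\gamma=C\eta^{b/2}/\gamma\le C\eps^{\theta_{j+1}}/\gamma .
\]
Suppose this does not happen. Let $A_\chi$ be the definable set of parameters whose images fit the block within $\eta$. It contains no net point. If $d=0$, it is empty. Otherwise each of its points is within $\delta$ of its boundary $\partial A_\chi$ in $(0,1)^d$, which has dimension less than $d$. Set
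\[
M_{j+1}=\bigcup_\chi\chi(\partial A_\chi),\qquad \rho_{j+1}=\rho_j+C\delta .
\]
The new family is definable, with the inputs, the reports, $x$, $\gamma$ and $\eta$ as additional parameters. This proves the claim for $j+1$.

Finally, $M_{n+1}$ is empty, and therefore so is $E_{n+1}$. The theorem follows with $\theta=\theta_{n+1}/2$.
\end{proof}

\section{Case Studies: Flat Systems and a Quadrotor}\label{sec:cases}

\subsection{Polynomial Flat Systems}
Consider the system
\begin{equation}\label{eq:flat}
\dot x_1=x_2,\quad\dots,\quad\dot x_{r-1}=x_r,\quad\dot x_r=g(x)+u,\qquad x_j\in\R^m,
\end{equation}
where $g$ is polynomial and the flows are complete. It is strongly accessible, and $x_1$ is a flat output. Define
\[
W_0=\{w:Dg(x)w\text{ does not depend on }x\},\qquad Aw=(w_2,\dots,w_r,Dg(0)w).
\]
Let $W$ be the largest $A$-invariant subspace of $W_0$. It can be computed by linear algebra from the coefficients of $g$.

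\begin{proposition}\label{prop:flat}
For \eqref{eq:flat}, we have $x\sim x'$ if and only if $x'-x\in W$.
\end{proposition}

\begin{proof}
For $w\in W$, the map $\Phi(t,x)=x+e^{At}w$ satisfies \eqref{eq:sym}.

Conversely, write a solution of \eqref{eq:sym} as $\Phi=x+\delta(t,x)$. The coefficient of $u$ gives $\partial\delta/\partial x_r=0$. For $j<r$, we then have
\begin{equation}\label{eq:chain}
\partial_t\delta_j+\sum_{l<r}\frac{\partial\delta_j}{\partial x_l}\,x_{l+1}=\delta_{j+1}.
\end{equation}
We show by descending induction on $l$ that $\delta_j$ is independent of $x_l$ whenever $j\le l$. Suppose this holds for all indices above $l$, and let $j\le l$. Then $\delta_j$ is independent of $x_{l+1},\dots,x_r$, and $\delta_{j+1}$ is independent of $x_{l+1}$. Differentiating \eqref{eq:chain} with respect to $x_{l+1}$ gives $\partial\delta_j/\partial x_l=0$.

Thus $\delta_1$ depends only on $t$, and by \eqref{eq:chain} so does all of $\delta$. The last component of \eqref{eq:sym} reads $\dot\delta_r=g(x+\delta)-g(x)$. Hence the polynomial $Dg$ has period $\delta(t)$, and must be constant in that direction. By symmetry of second derivatives, $\delta(t)\in W_0$. It follows that $\dot\delta=A\delta$. The span of the vectors $\delta(t)$ is therefore an $A$-invariant subspace of $W_0$.
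\end{proof}

With linear sensors, (C2) says that the linear system $e^{AT}|_W$ is $2s$-sparse observable. After Algorithm 1, what remains is a \emph{linear} secure reconstruction problem of dimension $\dim W$.

For example, take $\ddot z=-\nabla\Pi(z)+u$, where the polynomial $\Pi$ has a positive definite leading form $\Pi_d$ of degree $d\ge4$. For each constant input the energy is conserved and proper, so the flows are complete. If $w\in W_0$, then $\nabla^2\Pi_d(z)w_1=0$ for all $z$. Taking $z=w_1$ and multiplying by $w_1^\top$ gives $\Pi_d(w_1)=0$, so $w_1=0$. Invariance under $A$ then forces $W=0$. For all these systems, $s$-sparse observability is necessary and sufficient.

\subsection{The Duffing Oscillator}
Let $\ddot z=-z-z^3+u$, with velocity $\nu=\dot z$ and drift $f_0$. We have just seen that it has no distinct symmetric states. Successive brackets show that $\Lie$ contains
\[
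\partial_\nu,\qquad \partial_z,\qquad (1+3z^2)\partial_\nu,\qquad z\partial_\nu,\qquad \nu\partial_\nu-z\partial_z .
\]
It also contains $\xi=[f_0,\nu\partial_\nu-z\partial_z]$, for which $\xi z=-2\nu$.

Suppose two states give the same position at the first sample under all inputs. Their positions then agree on all of $O_1$. Differentiating along $(\xi,\xi)$ shows that their velocities agree too, so the states are equal. One position sensor is therefore observable on its own.

By Theorem~\ref{th:main}, \emph{$s+1$ position sensors and six samples suffice against $s$ colluding attackers who read the true state at every sample.} If the cubic term is deleted, $2s+1$ sensors are necessary, however the input is probed.

\subsection{The Quadrotor}
Consider the rigid-body model
\[
\ddot z=-g e_3+u_1Re_3,\qquad \dot R=R\hat\Omega,\qquad M\dot\Omega=M\Omega\times\Omega+(u_2,u_3,u_4),
\]
where $g$ is now the gravitational acceleration, $M$ is the inertia matrix, and $\hat\Omega w=\Omega\times w$. Assume the body is not planar, so that $(\operatorname{tr}M)I-2M$ is invertible.

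For constant inputs $\|M\Omega\|$ grows at most linearly, so the flows are complete. The torque fields and their brackets with the drift span the rotational directions. Bracketing these with the thrust field, and then with the drift, supplies the translational directions. Thus Assumption~\ref{as:plant} holds for analytic sensors.

\begin{proposition}
Two states of this model are symmetric if and only if they have the same body rate $\Omega$.
\end{proposition}

\begin{proof}
Put $\bar z=z+gt^2e_3/2$. For $R_0\in SO(3)$ and $\alpha,\beta\in\R^3$, the transformation
\[
(\bar z,R,\Omega)\mapsto(R_0\bar z+\alpha+\beta t,\ R_0R,\ \Omega)
\]
preserves the dynamics. At $t=0$, these maps relate any two states with the same $\Omega$.

Conversely, let $f_0$ be the drift. For $a\in\R^3$, the fields $E_a=a\cdot\partial_\Omega$, $K_a=[E_a,f_0]$ and $[K_a,f_0]$ lie in $\Lie$ and have no translational part. The attitude component of $K_a$ is $R\hat a$. That of $[K_a,f_0]$ is $R\hat c$, where $c=c(a,\Omega)$ satisfies
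\[
Mc=M(a\times\Omega)+Ma\times\Omega+M\Omega\times a=a\times\big((\operatorname{tr}M)I-2M\big)\Omega .
\]
Given a state $x$ with rate $\Omega$, we can therefore choose $e\in\R^3$ so that $[K_a,f_0]-K_{c(a,\Omega)}-E_e$ vanishes at $x$. This field must also vanish at any symmetric state, with rate $\Omega'$ say. Hence $c(a,\Omega')=c(a,\Omega)$ for all $a$, which gives $\Omega'=\Omega$.
\end{proof}

For this vehicle, (C2) is a real constraint. Every offset in position, velocity or attitude must be visible to more than $2s$ sensors, and no probing policy avoids this.

\section{Conclusions}\label{sec:concl}

For complete, strongly accessible analytic systems under private probing, we have characterized exactly when secure state reconstruction is possible. Redundancy $s$ is needed in general, and redundancy $2s$ only between symmetric states. The subset search is confined to those states as well. The results assume an exact plant model, and an attacker who cannot determine the current input exactly. The constants in the noise bound are not explicit and depend on the probe. Treating process noise, and finding the best trade-off between probe amplitude and accuracy, remain open.

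\end{document}
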